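# A sharp threshold for identifiability of deep generative models with semialgebraic decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian mixture prior with any number of components makes a continuous, injective, piecewise affine decoder identifiable from unlabeled data (Kivva et al., 2022). We determine how much of this guarantee survives when the decoder is piecewise algebraic (semialgebraic), as it is in networks with squared ReLUs, multiplicative gates or layer normalization. For almost every prior with $J$ components in latent dimension $m\ge2$, injective semialgebraic decoders are identifiable up to an affine transformation **if and only if $J\ge m/2+1$**. This holds for both full and diagonal covariances. Below the threshold we construct nonlinear semialgebraic diffeomorphisms that preserve all $J$ components simultaneously, so observing the labels does not help. Above it no labels are needed, and the competing prior may be any Gaussian mixture. Finally, for every prior with $J^3<m$ we give a counterexample with polynomial decoders.

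## 1 Introduction

A learned representation can be interpreted only to the extent that the data determine it. For unrestricted nonlinear decoders they do not (Hyvärinen and Pajunen, 1999), and the usual remedy is to observe an auxiliary variable (Khemakhem et al., 2020). Kivva et al. (2022) showed that this variable can be dropped when the prior is a Gaussian mixture and the decoder is piecewise affine. They noted that their theorem fails for arbitrary decoders, and listed more realistic assumptions as a direction for future work.

Much lies between these two cases. A network is generally no longer piecewise affine once it multiplies two units or normalizes a layer, but its graph is still described by polynomial equations and inequalities. In this paper we find the exact number of mixture components needed to identify such decoders. It is about half the latent dimension.

**Overview.** We study the model
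$$X=f(Z)+\varepsilon,\qquad P(U=j)=\lambda_j,\qquad [Z\mid U=j]\sim\mathcal N(\mu_j,\Sigma_j),\quad j=1,\dots,J,\tag{1}$$
where $f:\mathbb R^m\to\mathbb R^n$ and only $X$ is observed.

A count explains the threshold. Requiring $J-1$ quadratic functions to be constant along a line through a given point imposes $2(J-1)$ conditions on its direction, which has $m-1$ parameters. When $2J\le m+1$ there is room for such lines, and we use them to build reflections that preserve the prior. When $2J\ge m+2$, the complex level sets of the log-densities carry holomorphic forms that rule out every nonlinear semialgebraic symmetry.

| Injective decoders | Priors | Conclusion | Result |
|---|---|---|---|
| Continuous piecewise affine | all | identifiable | Kivva et al. (2022) |
| Semialgebraic | almost all with $J<m/2+1$ | none identifiable, even given $U$ | Theorem 3.3 |
| Semialgebraic | almost all with $J\ge m/2+1$ | all identifiable, without $U$ | Theorem 3.4 |
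| Polynomial | all with $J^3<m$ ($J^2<m$ if diagonal) | not all identifiable, even given $U$ | Theorem 3.5 |

*Table 1: Identifiability up to an affine transformation, for $m\ge 2$.*

**Contributions.**

1. We construct compactly supported semialgebraic symmetries of $J$ generic Gaussians whenever $2J\le m+1$ (Theorem 3.3).
2. We prove that this lower bound is exact (Theorem 3.4), using a local rigidity result for algebraic maps between Gaussian mixtures (Proposition E.4).
3. We show that no number of components independent of $m$ suffices even for polynomial diffeomorphisms, however the prior is chosen (Theorem 3.5).

**Related work.** The theorem of Kivva et al. has been extended to degenerate mixtures (Xu et al., 2026) and to discontinuous or non-injective decoders (Wu, 2026). Both extensions keep the decoder piecewise affine. Ahuja et al. (2023) identify polynomial decoders whose coefficient matrix has full column rank, which requires at least as many outputs as monomials. We need no rank or degree condition. Chen et al. (2022) learn smoothed polynomial images of a single Gaussian and note that identifiability can fail in the worst case.

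Radius-dependent rotations are the classical symmetries of a single Gaussian (Hyvärinen and Pajunen, 1999). Buchholz et al. (2022, 2023) obtain symmetries of one or several distributions by integrating vector fields. Such flows are generally not algebraic, so they do not locate our threshold.

Several ideas come from elsewhere. Voisin (2004) used rational curves to construct correspondences of Calabi–Yau varieties that scale the volume form by a constant. For $m=2J-1$, our reflections are a real, elementary version of her construction. Differentiating periods follows Griffiths (1969), and taking traces of forms follows Griffiths (1976). Our use of Tverberg's theorem is adapted from Knill, Laflamme and Viola (2000). We know of no earlier result that determines the threshold.

## 2 Preliminaries

**Generative model.** A set is *semialgebraic* if it is a finite union of sets, each defined by finitely many real polynomial equations and inequalities. A map is semialgebraic if its graph is. We assume:

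- **(P1)** The prior is $P=\sum_{j=1}^J\lambda_j\mathcal N(\mu_j,\Sigma_j)$, with $\lambda_j>0$, $\Sigma_j\succ0$ and distinct pairs $(\mu_j,\Sigma_j)$.
- **(F1)** $f$ is semialgebraic.
- **(F2)** $f$ is injective.

Condition (F1) covers finite networks built from affine layers, piecewise polynomial or rational activations, products, max pooling and layer normalization, as well as inverses of such networks. It does not cover tanh or softmax. The noise is independent of $(U,Z)$ and is Gaussian with known variance, possibly zero. Thus the law of $X$ determines the pushforward $f_\sharp P$, and conversely.

Throughout, we write
$$A_j=\Sigma_j^{-1},\qquad b_j=A_j\mu_j,\qquad q_j(z)=\tfrac12z^TA_jz-b_j^Tz.$$
The prior density is $p=\sum_j\alpha_je^{-q_j}$ with constants $\alpha_j>0$. A bijection that preserves Lebesgue measure and every $q_j$ preserves every component of $P$.

We use the following standard facts (Bochnak et al., 1998). Semialgebraic maps are closed under composition and inversion. Outside a closed null set they are *Nash*, meaning analytic and semialgebraic. Nash functions are closed under differentiation and satisfy the implicit function theorem. A semialgebraic set has the same dimension as its Zariski closure.

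**Identifiability.** We adapt the definition of Kivva et al.

**Definition 2.1.** The pair $(P,f)$ is *identifiable up to an affine transformation* if the following holds. Whenever a prior $P'$ on $\mathbb R^m$ and a decoder $g$ satisfy (P1), (F1), (F2) and $g_\sharp P'=f_\sharp P$, there is an invertible affine map $\ell$ with $P'=\ell_\sharp P$ and $f=g\circ\ell$ almost everywhere.

If $f$ and $g$ are continuous, the last equality holds everywhere. The prior $P'$ need not be generic or diagonal, and it may have any number of components.

## 3 Main results

"Almost every prior" means Lebesgue-almost every $(\mu_j,\Sigma_j)_{j\le J}$, with arbitrary positive weights. Each such statement holds both among full covariances and among diagonal covariances. We begin with the main consequence of our results.

**Corollary 3.1.** *Let $m\ge2$ and $J\ge 1$. For almost every prior $P$ with $J$ components and every $f$ satisfying (F1)–(F2), the pair $(P,f)$ is identifiable up to an affine transformation if and only if $J\ge m/2+1$.*

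### 3.1 Assumptions on $Z$

The lower bound needs one condition. Put $\beta_j=A_j(\mu_j-\mu_1)$.

- **(G1)** There is a vector $v_0$ orthogonal to $\beta_2,\dots,\beta_J$ such that the $2J-1$ vectors $A_1v_0,\dots,A_Jv_0,\beta_2,\dots,\beta_J$ are linearly independent.

For the upper bound, set
$$r=\lceil m/2\rceil+1,\qquad d=m-r\ge0,\qquad k=2r-m-1\in\{1,2\}.$$
Note that $J\ge m/2+1$ means $J\ge r$. Write $q=(q_1,\dots,q_r)$.

- **(G2)** If $v\in\mathbb C^m\setminus\{0\}$ and $v^TA_jv=0$ for all $j\le r$, then $A_1v,\dots,A_rv$ are linearly independent.
- **(G3)** If $m\ge4$, the only real matrices $\Xi$ with $\Xi^TA_j+A_j\Xi\in\operatorname{span}(A_1,\dots,A_r)$ for all $j\le r$ are multiples of $I$.
- **(G4)** The numbers $\det\Sigma_j$ are distinct, and $\mu_1-\mu_2$ is a cyclic vector of $\Sigma_1\Sigma_2^{-1}$.

The last condition concerns the complex level set $Y_t=\{z\in\mathbb C^m:q(z)=t\}$ and its closure $\overline Y_t\subset\mathbb P^m$. If $t$ is a regular value of $q$ on $\mathbb C^m$, then $Y_t$ carries a nowhere vanishing *volume form* $\omega$, defined by
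$$dq_1\wedge\dots\wedge dq_r\wedge\omega=dz_1\wedge\dots\wedge dz_m.$$
Let $\mathcal P_k$ denote the complex polynomials of degree at most $k$. Under (G2), $\overline Y_t$ is smooth of dimension $d$, and $\varphi\omega$ is holomorphic on it for each $\varphi\in\mathcal P_k$ (Appendix D.1).

- **(G5)** For almost every $t\in\mathbb R^r$, each $\gamma\in H_d(\overline Y_t,\mathbb Q)$ with $\int_\gamma\omega=0$ satisfies $\int_\gamma\varphi\omega=0$ for all $\varphi\in\mathcal P_k$.

**Proposition 3.2.** *Let $m\ge2$. If $J<m/2+1$, almost every prior satisfies (G1). If $J\ge m/2+1$, almost every prior satisfies (G2)–(G5).*

### 3.2 Main identifiability results

**Theorem 3.3 (Lower bound).** *Let $m\ge2$, assume (P1) and (G1), and fix an integer $s\ge1$. For almost every $z$ in a neighborhood of $\mu_1$, and every $y$ sufficiently close to $z$ with $q_j(y)=q_j(z)$ for all $j$, there is a semialgebraic $C^s$ diffeomorphism $h$ of $\mathbb R^m$ such that:*

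*(a) $h$ preserves Lebesgue measure and each $\mathcal N(\mu_j,\Sigma_j)$;*

*(b) $h$ is the identity outside a compact set;*

*(c) $h(z)=y$.*

*Consequently, no pair $(P,f)$ satisfying (F1)–(F2) is identifiable up to an affine transformation, even from the joint law of $(U,X)$.*

A latent point can therefore be moved within a set of dimension at least $m-J$ without changing the law of the data.

**Theorem 3.4 (Matching upper bound).** *Let $m\ge2$ and $J\ge m/2+1$, and assume (P1) and (G2)–(G5). For every $f$ satisfying (F1)–(F2), the pair $(P,f)$ is identifiable up to an affine transformation.*

The maps in Theorem 3.3 are defined implicitly by quadratic equations. In higher dimension there are explicit counterexamples that need no genericity.

**Theorem 3.5 (Polynomial decoders).** *Assume (P1). Suppose that $m>J^3$, or that the $\Sigma_j$ are diagonal and $m>J^2$. Then there are polynomial maps $f_+,f_-$ of degree at most $J+2$, both diffeomorphisms of $\mathbb R^m$, such that*
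$$(f_+)_\sharp\mathcal N(\mu_j,\Sigma_j)=(f_-)_\sharp\mathcal N(\mu_j,\Sigma_j)\quad\text{for all }j,$$
*and $f_-^{-1}\circ f_+$ is not affine.*

### 3.3 Special cases

**Classical VAE.** For $J=1$ and $\mathbb R^2=\mathbb C$, Theorem 3.5 gives the cubic decoders $f_\pm(w)=(1\pm i|w|^2)w$. They differ by a radius-dependent rotation.

**Diagonal mixtures.** For piecewise affine decoders, two diagonal components with distinct variance ratios identify the individual latent coordinates in every dimension (Kivva et al., 2022, Theorem 3.2). For semialgebraic decoders, two generic components already fail when $m=3$. When $m=10$, five components fail and six succeed.

**Smooth decoders with labels.** For a generic prior with $J\le m-1$, extend $q_1,\dots,q_J$ by linear functions to $m-1$ functions whose gradients are independent almost everywhere. The cross product of these gradients is divergence-free and tangent to the level sets. After multiplication by a bump function of $q_1$, its flow is compactly supported and preserves every component, as in Buchholz et al. (2023). Hence, for $m/2+1\le J\le m-1$, smooth decoders are not identifiable *with* labels, while semialgebraic decoders are identifiable *without* them.

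## 4 Conclusion

Passing from piecewise affine to semialgebraic decoders raises the number of generic components needed for identifiability from one to exactly $\lceil m/2\rceil+1$.

Two questions remain open. First, we do not know whether an exceptional prior, outside the scope of Theorems 3.3 and 3.5, can give identifiability below the threshold. Second, subclasses of decoders may need fewer components. For polynomial decoders and generic diagonal priors, our results place the threshold between $\sqrt m$ and $\lceil m/2\rceil+1$.

## References

- K. Ahuja, D. Mahajan, Y. Wang and Y. Bengio. Interventional causal representation learning. *ICML*, 2023.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- S. Buchholz, M. Besserve and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. arXiv:2208.06406, 2022.
- S. Buchholz, G. Rajendran, E. Rosenfeld, B. Aragam, B. Schölkopf and P. Ravikumar. Learning linear causal representations from interventions under general nonlinear mixing. arXiv:2306.02235, 2023.
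- S. Chen, J. Li, Y. Li and A. R. Zhang. Learning polynomial transformations. arXiv:2204.04209, 2022.
- D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.
- P. Griffiths. On the periods of certain rational integrals I, II. *Ann. of Math.* 90, 1969.
- P. Griffiths. Variations on a theorem of Abel. *Invent. Math.* 35, 1976.
- R. Hartshorne. *Algebraic Geometry*. Springer, 1977.
- H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 1964.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12, 1999.
- I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.
- B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Identifiability of deep generative models without auxiliary information. arXiv:2206.10044, 2022.
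- E. Knill, R. Laflamme and L. Viola. Theory of quantum error correction for general noise. *Phys. Rev. Lett.* 84, 2000.
- J. Leray. Le calcul différentiel et intégral sur une variété analytique complexe. *Bull. Soc. Math. France* 87, 1959.
- H. Tverberg. A generalization of Radon's theorem. *J. London Math. Soc.* 41, 1966.
- C. Voisin. *Hodge Theory and Complex Algebraic Geometry I*. Cambridge University Press, 2002.
- C. Voisin. Intrinsic pseudo-volume forms and K-correspondences. *The Fano Conference*, 2004. arXiv:math/0212110.
- P. Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.
- D. Xu, S. Lachapelle and S. Magliacane. Identifiability of potentially degenerate Gaussian mixture models with piecewise affine mixing. 2026.

## A Proof outline

The argument has four parts.

1. Appendix B constructs local reflections that preserve the prior, and glues them to the identity (Theorem 3.3).
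2. Appendix C finds a subspace on which all the $A_j$ are proportional, and rotates within its translates (Theorem 3.5).
3. Appendix D shows that the assumptions are generic (Proposition 3.2).
4. Appendix E shows that $g^{-1}\circ f$ matches the level sets of the two priors, is affine on each level set, and is therefore affine (Theorem 3.4).

Corollary 3.1 follows from Proposition 3.2 and Theorems 3.3 and 3.4. The lower bounds use no complex geometry.

## B Nonidentifiability below the threshold

An affine change of coordinates preserves (G1) and, up to constants, the functions $q_j$. We may therefore assume that $\mu_1=0$ and $A_1=I$. Then $q_1=|z|^2/2$ and $b_j=\beta_j$.

### B.1 Reflections along lines

For $a\in\mathbb R^m\setminus\{0\}$ and $2\le j\le J$, put
$$c_j=\frac{a^TA_ja}{|a|^2},\qquad B_j=A_j-c_jI,\qquad g_j=q_j-c_jq_1.$$
All three depend on $a$. The Hessian of $g_j$ is $B_j$, and $a^TB_ja=0$.

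By (G1), at $a=v_0$ the $2J-2$ vectors $B_jv_0$ and $b_j$ are independent. Complete them to a basis by fixed vectors $n_1,\dots,n_{m-2J+2}$. Consider the following $m$ equations in $v\in\mathbb R^m$:
$$\tfrac12v^TB_jv=0,\qquad v^T\nabla g_j(z)=0,\qquad n_i^T(v-a)=0.\tag{2}$$
They hold at $(a,z,v)=(v_0,0,v_0)$. Their gradients in $v$ are
$$B_jv,\qquad\nabla g_j(z),\qquad n_i,\tag{3}$$
and these form a basis at that point.

The implicit function theorem gives open balls $W\subset V$ centered at $v_0$, with $0\notin V$, and a ball $D=\{|z|<3\rho\}$ with the following property. For $(a,z)\in W\times D$, the system (2) has exactly one solution $v=v(a,z)$ in $V$. This solution is Nash, and the vectors (3) form a basis there. Define
$$R_a(z)=z+\sigma(z)v,\qquad\sigma(z)=-\frac{2v^Tz}{|v|^2},\qquad v=v(a,z).$$

**Lemma B.1.** *For each $a\in W$, the map $R_a$ is an involution of $D$ that preserves every $q_j$ and Lebesgue measure.*

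*Proof.* The point $R_a(z)$ is the reflection of $z$ in $v^\perp$, so $|R_a(z)|=|z|$. By (2), for every real $\tau$,
$$g_j(z+\tau v)=g_j(z),\qquad v^T\nabla g_j(z+\tau v)=0.$$
The first identity shows that $R_a$ preserves every $q_j$. The second, together with uniqueness, gives $v(a,z+\tau v)=v$ whenever $z+\tau v\in D$. Hence $R_a$ is an involution. Writing $N=D_zv$, we also obtain $Nv=0$ and $v^T\nabla\sigma=-2$.

Differentiating (2) in $z$ gives
$$(B_jv)^TN=0,\qquad(\nabla g_j)^TN=-(B_jv)^T,\qquad n_i^TN=0.$$
So every vector in the basis (3) annihilates $N^2$ from the left, and $N^2=0$. Since $Nv=0$,
$$DR_a=I+\sigma N+v\nabla\sigma^T=(I+\sigma N)(I+v\nabla\sigma^T).$$
The first factor has determinant $1$, and the second has determinant $1+v^T\nabla\sigma=-1$. ∎

### B.2 Proof of Theorem 3.3

Choose a piecewise polynomial $C^s$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\rho]$ and $0$ on $[2\rho,\infty)$. For $a\in W$, set
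$$\widetilde R_a(z)=R_{v_0+\chi(|z|)(a-v_0)}(z),\qquad h_a=\widetilde R_a\circ R_{v_0}.$$
On each sphere centered at $0$, the map $\widetilde R_a$ agrees with a single $R_{a'}$. That map preserves volume and $|z|$, so it preserves the surface measure of the sphere. Hence $\widetilde R_a$ is a semialgebraic $C^s$ involution of $D$ that preserves Lebesgue measure and every $q_j$.

For $|z|\ge2\rho$ we have $h_a(z)=R_{v_0}^2(z)=z$. Extending $h_a$ by the identity gives a diffeomorphism of $\mathbb R^m$ satisfying (a) and (b).

For (c), take $z$ with $|z|<\rho$, $v(v_0,z)\in W$ and $v(v_0,z)^Tz\ne0$. The first two conditions define a neighborhood of $0$. The third removes a null set, since the function involved is analytic and has gradient $v_0$ at $0$. Put $x=R_{v_0}(z)$, so that $z=x+\tau v(v_0,z)$ with $\tau\ne0$.

Let $y$ satisfy $q_j(y)=q_j(z)$ for all $j$, and let it be so close to $z$ that $a=(y-x)/\tau$ lies in $W$. For this $a$ we have $a^TB_ja=0$ and $g_j(x+\tau a)=g_j(x)$, so $a^T\nabla g_j(x)=0$. Thus $v=a$ solves (2) at $(a,x)$, and uniqueness gives $v(a,x)=a$. The equality $|x+\tau a|=|x|$ forces $\tau=-2a^Tx/|a|^2$. Therefore $h_a(z)=R_a(x)=y$.

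Finally, $m\ge\max(2,2J-1)$ implies $J<m$. By the constant rank theorem, the level set through almost every $z$ has positive dimension near $z$, so we may take $y\ne z$. Then $h=h_a$ is not affine, by (b) and (c). The decoders $f$ and $f\circ h$ give the same law of $(U,X)$. Since $f$ is injective, they do not differ by an affine map. ∎

## C Nonidentifiability of polynomial decoders

*Proof of Theorem 3.5.* Assume again that $\mu_1=0$ and $A_1=I$. In the diagonal case this can be arranged while keeping all the $A_j$ diagonal.

There are orthonormal vectors $e_1,\dots,e_{J^2+1}$ with $e_i^TA_je_l=0$ for all $j$ and all $i\ne l$. In the diagonal case, use coordinate vectors. Otherwise choose them successively, since each must satisfy at most $J^3<m$ linear conditions.

Tverberg's theorem (1966) states that any $(N-1)(\nu+1)+1$ points in $\mathbb R^\nu$ can be partitioned into $N$ parts whose convex hulls share a point. Apply it with $N=J+1$ to the points $x_i=(e_i^TA_je_i)_{j=2}^J\in\mathbb R^{J-1}$. We obtain parts $I_1,\dots,I_{J+1}$ and a common convex combination $(c_2,\dots,c_J)=\sum_{i\in I_l}\theta_ix_i$.

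The vectors $\sum_{i\in I_l}\sqrt{\theta_i}\,e_i$ form an orthonormal basis of a $(J+1)$-dimensional space $E$. On this space, $e^TA_je=c_j|e|^2$, where $c_1=1$. Writing $z=e+y$ with $e\in E$ and $y\in E^\perp$, we get
$$q_j(z)=\tfrac12c_j|e|^2+\delta_j(y)^Te+q_j(y),\tag{4}$$
where $\delta_j:E^\perp\to E$ is affine and $\delta_1=0$.

Take a largest subfamily of the $\delta_j$ that is linearly independent at some $y$. Add constant vectors to obtain affine maps $\eta_1,\dots,\eta_{J-1}$ that are independent there. Using the cross product in $E$, define
$$K(y)e=\eta_1(y)\times\dots\times\eta_{J-1}(y)\times e,\qquad f_\pm(z)=z\pm|z|^2K(y)e.$$
These maps have degree at most $J+2$ and preserve $y$.

If the $\eta_i(y)$ are dependent, then $f_\pm$ is the identity on $y+E$. Otherwise their span contains every $\delta_j(y)$. The map $K(y)$ vanishes on this span, and acts on its orthogonal plane $\mathbb C\subset E$ as multiplication by $i\kappa$ for some real $\kappa\neq0$. So $f_\pm$ changes only the coordinate $w$ in that plane:
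$$w\mapsto(1\pm i\kappa|z|^2)w.$$
This planar map commutes with rotations. Its squared modulus, as a function of $|w|^2$, has derivative at least $1$, and this derivative is its Jacobian determinant. Hence $f_\pm$ are diffeomorphisms of $\mathbb R^m$.

The map $f_-^{-1}\circ f_+$ rotates $w$ through the angle $2\arctan(\kappa|z|^2)$. It is not affine, it preserves Lebesgue measure, and by (4) it preserves every $q_j$. ∎

## D Genericity of the assumptions

### D.1 Standard facts on the level sets

Assume (G2). The matrices $A_1,\dots,A_r$ are then independent, since fewer than $m$ quadratic forms on $\mathbb C^m$ always have a common nonzero root.

Let $t$ be a regular value of $q$. By the Jacobian criterion, the homogenized equations $q_j=t_j$ define a smooth complete intersection that is transverse to the hyperplane at infinity. It therefore equals $\overline Y_t$. We use two facts.

**(A1)** If $d\ge1$, then $\overline Y_t$ is irreducible (Hartshorne, 1977, Exercise II.8.4). Its homogeneous ideal is generated by its $r$ equations, and the ideal of its section at infinity is generated by the forms $z^TA_jz$. This is because generically reduced complete intersections are reduced (Eisenbud, 1995, Theorem 18.15). In particular, the polynomials of degree at most $2$ vanishing on $Y_t$ are exactly the linear combinations of the $q_j-t_j$.

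**(A2)** For $\varphi\in\mathcal P_k$, the form $\varphi\,dz/\prod_j(q_j-t_j)$ has order $k-\deg\varphi\ge0$ along the hyperplane at infinity. Its residue $\varphi\omega$ is therefore holomorphic on $\overline Y_t$. The residue formula of Leray (1959) gives
$$\int_\gamma\varphi\omega=\frac1{(2\pi i)^r}\int_{T(\gamma)}\frac{\varphi\,dz}{\prod_j(q_j-t_j)},\tag{5}$$
where $T(\gamma)$ is a suitably oriented tube over $\gamma$ that avoids the $r$ quadrics. The tube can be held fixed under small changes of the parameters.

### D.2 Proof of Proposition 3.2

The failure of each of (G1)–(G4) is contained in an algebraic subset of the parameters $(A_j,\mu_j)$. To show that this subset is proper in both the full and the diagonal family, one diagonal example suffices. We use $A_j=\operatorname{diag}(1^{j-1},2^{j-1},\dots,m^{j-1})$.

*Condition (G1).* Here $m\ge 2J-1$, and the case $J=1$ is trivial. Let $\mathbf 1$ be the all-ones vector, let $C=[\beta_2\cdots\beta_J]$, and put
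$$v_0=\det(C^TC)\mathbf 1-C\operatorname{adj}(C^TC)C^T\mathbf 1.$$
Then $C^Tv_0=0$, and the Gram determinant of the vectors in (G1) is a polynomial in the parameters. In the example the vectors $A_j\mathbf 1$ are independent. Since $m-J\ge J-1$, we can choose the $\beta_j$ independent and orthogonal to all of them. Then $v_0$ is a nonzero multiple of $\mathbf 1$, and the Gram determinant is nonzero.

*Condition (G2).* Its failure is an algebraic condition, by elimination of $v\in\mathbb P^{m-1}$. Put $a_i=(1,i,\dots,i^{r-1})$, and note that any $r$ of these vectors are independent. In the example, a nontrivial relation $\sum_j\theta_jA_jv=0$ gives $\theta^Ta_i=0$ whenever $v_i\ne0$. So $v$ has at most $r-1$ nonzero entries. The equations $\sum_iv_i^2a_i=0$ then force $v=0$.

*Condition (G3).* It suffices that the linear system $\Xi^TA_j+A_j\Xi=\sum_lM_{jl}A_l$ in $(\Xi,M)$ have a one-dimensional solution space, which is a rank condition. In the example, the off-diagonal entries give $\Xi_{il}a_i+\Xi_{li}a_l=0$, so $\Xi$ is diagonal. The diagonal entries give $Ma_i=2\Xi_{ii}a_i$. For $m\ge4$, this provides at least $r+1$ eigenvectors of $M$, any $r$ of which are independent. Hence $M$ and $\Xi$ are scalar.

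*Condition (G4).* Take $\mu_1-\mu_2=\mathbf 1$ in the example.

*Condition (G5).* Allow complex parameters $(A,b,t)$, with the $A_j$ symmetric or diagonal as appropriate. Let $S$ be the set where (G2) holds and $t$ is a regular value. It is Zariski open. By Sard's theorem it contains a point over every $(A,b)$ satisfying (G2).

Cover $S$ by countably many balls contained in $S$. By Ehresmann's theorem, the homology groups of the fibers over each ball are identified with one another. For each ball and each of the countably many rational classes $\gamma$, formula (5) shows that $I_\varphi=\int_\gamma\varphi\omega$ is holomorphic in the parameters.

If $I_1\not\equiv0$, its real zeros form a null set, which we discard. By Fubini's theorem, it remains to prove that $I_1\equiv0$ implies $I_\psi\equiv0$ for every monomial $\psi\in\mathcal P_k$.

We use induction on the degree. Let $\psi=z_i\varphi$ with $I_\varphi\equiv0$. Differentiating (5) gives
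$$\frac{\partial I_\psi}{\partial t_j}=\frac{\partial I_\varphi}{\partial (b_j)_i}=0\qquad(j\le r).$$
Fix a point of the ball, and hold its $(A,b)$ fixed. The regular values $t$ form a nonempty Zariski open subset of $\mathbb C^r$, which is connected. By analytic continuation, $I_\psi$ stays constant as $\gamma$ is transported along any path in this set.

Choose $t_*$ with $(A,0,t_*)\in S$. The substitution $z=\tau\tilde z$ identifies the fiber over $(A,b,\tau^2t_*)$ with the fiber over $(A,b/\tau,t_*)$. Both points lie in $S$ for large real $\tau$. Along a path ending in the ray $\tau^2t_*$, we obtain
$$I_\psi=\tau^{\deg\psi+m-2r}\,\widetilde I(\tau),$$
where $\widetilde I(\tau)$ is the integral of $\psi\omega$ over a continuously varying cycle in the fiber over $(A,b/\tau,t_*)$. These parameters converge to a point of $S$, so $\widetilde I$ stays bounded. The exponent is at most $k+m-2r=-1$. Letting $\tau\to\infty$ gives $I_\psi=0$. ∎

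## E Identifiability above the threshold

Throughout this appendix, $B\subset\mathbb R^m$ is an open ball, and primes refer to an arbitrary second prior satisfying (P1).

### E.1 Technical lemmas

The first lemma rests on the classical linear independence of exponentials.

**Lemma E.1.** *Let $h:B\to\mathbb R^m$ be Nash with $p=(p'\circ h)|\det Dh|$. Then $J'=J$, the determinant $\det Dh$ is a nonzero constant, and after relabeling each $q_j'\circ h-q_j$ is constant.*

*Proof.* Let $\mathbb K$ be the field of quotients of Nash functions on $B$. We claim that exponentials of Nash functions with pairwise nonconstant differences are linearly independent over $\mathbb K$.

Otherwise take a shortest relation and divide by its first term, obtaining $1+\sum_{i\ge2}u_ie^{\phi_i}=0$ with $0\ne u_i\in\mathbb K$ and $\phi_i$ nonconstant. Every partial derivative of this identity is a shorter relation, so all its coefficients vanish. Thus $u_2e^{\phi_2}$ is constant, and $e^{\phi_2}\in\mathbb K$. Restrict to a segment on which $\phi_2$ is invertible. Then $\exp$ is semialgebraic on an interval, which is false.

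Since $p>0$, the determinant $\det Dh$ has constant sign and $h$ is open. So the functions $q'_l\circ h$ have pairwise nonconstant differences, as do the $q_j$. In the identity
$$\sum_j\alpha_je^{-q_j}=|\det Dh|\sum_l\alpha'_le^{-q'_l\circ h},$$
group the exponents that differ by a constant. By the claim, each group contains exactly one term from each side, and these two terms are equal. All the assertions follow. ∎

The next lemma lets us handle competing priors whose level sets are singular at infinity. For a form $\eta$ of top degree, write $\|\eta\|^2=\int|\eta\wedge\bar\eta|$.

**Lemma E.2.** *Let $d\ge1$, and let $q':\mathbb C^m\to\mathbb C^r$ be any map of degree at most two. Let $Y'$ be an irreducible component of a regular level set of $q'$, with volume form $\omega'$. If $\psi$ is holomorphic on $Y'$ and $\|\psi\omega'\|<\infty$, then $\psi$ is the restriction of an element of $\mathcal P_k$.*

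*Proof.* Choose generic linear coordinates $(x,u)\in\mathbb C^r\times\mathbb C^d$. The closure of $Y'$ in $\mathbb P^m$ has dimension $d-1$ at infinity, so it misses $\{u=0\}$ there. Hence $|x|\le C(1+|u|)$ on $Y'$. Outside a proper algebraic subset of $\mathbb C^d$, the projection to $u$ is a finite unramified covering. On this covering, $\omega'$ is a constant multiple of $du/\Lambda$, where $\Lambda=\det\partial_xq'$.

Since $q'$ is quadratic,
$$q'(x,u)-q'(y,u)=\partial_xq'\big(\tfrac{x+y}2,u\big)(x-y).$$
Let $\Delta(x,y,u)=\sum_\nu x^\nu\Delta_\nu(y,u)$ be the determinant of this matrix, so that $\deg\Delta_\nu\le r-|\nu|$. For two points $(x,u),(y,u)\in Y'$, it equals $0$ if $x\ne y$, and $\Lambda(x,u)$ if $x=y$. Therefore
$$\psi(x,u)=\sum_\nu x^\nu G_\nu(u),\qquad G_\nu(u)=\sum_{y:(y,u)\in Y'}\Delta_\nu(y,u)\frac{\psi(y,u)}{\Lambda(y,u)}.$$

The Cauchy–Schwarz inequality and the bound on $|y|$ give
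$$\int_{\mathbb C^d}|G_\nu(u)|^2(1+|u|)^{-2(r-|\nu|)}\le C'\|\psi\omega'\|^2<\infty.$$
Locally square-integrable holomorphic functions extend across proper analytic subsets, so $G_\nu$ is entire. Its homogeneous parts are orthogonal for this radial weight. A nonzero part of degree $e$ has finite integral only if $e<r-|\nu|-d$. Hence $\deg(x^\nu G_\nu)\le r-d-1=k$. ∎

### E.2 Rigidity on a level set

By Lemma E.1, after adding constants to the $q_j'$, we are reduced to Nash maps $h:B\to\mathbb R^m$ satisfying
$$q'\circ h=q,\qquad\det Dh=\kappa\ne0,\tag{6}$$
where $\kappa$ is constant and $q'=(q_1',\dots,q_r')$. Assume (G2)–(G5). Call $t\in\mathbb R^r$ *good* if it is a regular value of both $q$ and $q'$ on $\mathbb C^m$ and has the property in (G5). Almost every $t$ is good.

**Lemma E.3.** *Let $d\ge1$, let $h$ satisfy (6), and let $z_0\in B$ be a point with $t=q(z_0)$ good. Then $h$ agrees on $Y_t$, near $z_0$, with an invertible real affine map.*

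*Proof.* Write $Y=Y_t$, and extend $h$ holomorphically near $z_0$. It maps a neighborhood of $z_0$ in $Y$ onto an open subset of a component $Y'$ of $\{q'=t\}$. By (6), $h^*\omega'=\kappa\omega$.

*Step 1: a global correspondence.* Near $z_0$, the graph of $h$ over the real points of $Y$ is a connected Nash manifold of dimension $d$. Its complex Zariski closure is irreducible of dimension $d$, and contains the local complex graph by the identity theorem.

By Hironaka (1964), there are a smooth projective compactification $\widetilde Y'$ of $Y'$ and a smooth projective model $\Gamma$ of this closure for which the projections are morphisms
$$\pi:\Gamma\to\overline Y,\qquad\pi':\Gamma\to\widetilde Y'.$$
Both are surjective and generically finite. The identity $\pi'^*\omega'=\kappa\pi^*\omega$ holds on an open set, hence on all of $\Gamma$. Its right side is holomorphic, so $\|\omega'\|<\infty$. Thus $\omega'$ has no pole on $\widetilde Y'$.

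*Step 2: transferring holomorphic forms.* Fix $\varphi\in\mathcal P_k$. If $\gamma\in H_d(\Gamma,\mathbb Q)$ and $\pi'_*\gamma=0$, then
$$\kappa\int_{\pi_*\gamma}\omega=\int_{\pi'_*\gamma}\omega'=0.$$
By (G5), $\int_\gamma\pi^*(\varphi\omega)=0$. So the cohomology class of $\pi^*(\varphi\omega)$ annihilates $\ker\pi'_*$, and therefore lies in $\pi'^*H^d(\widetilde Y',\mathbb C)$.

On smooth projective varieties, pullback respects the Hodge decomposition, and each class of type $(d,0)$ has a unique holomorphic representative (Voisin, 2002, Chapters 6–7). Hence $\pi^*(\varphi\omega)=\pi'^*\eta$ for a holomorphic $d$-form $\eta$ on $\widetilde Y'$. By Lemma E.2, $\eta=\psi\omega'$ with $\psi\in\mathcal P_k$. It follows that $\varphi=\kappa\,\psi\circ h$ on $Y$ near $z_0$. As spaces of germs at $z_0$,
$$\mathcal P_k|_Y\subseteq(\mathcal P_k\circ h)|_Y.\tag{7}$$

*Step 3: counting dimensions.* By (A1), the elements of $\mathcal P_k$ vanishing on $Y$ form a space of dimension $0$ if $k=1$, and of dimension $r$ if $k=2$. The corresponding space for $Y'$ is at least as large, since the $q'_j-t_j$ are independent. So (7) is an equality, and these two spaces have the same dimension. In particular, $Y'$ lies in no hyperplane: a hyperplane would supply one vanishing polynomial if $k=1$, and $m+1>r$ independent ones if $k=2$.

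If $k=1$, equality in (7) says that each coordinate $h_i$ is affine on $Y$. If $k=2$, it gives $h_i=G$ and $h_i^2=H$ on $Y$ near $z_0$, with $G,H\in\mathcal P_2$. Then $G^2-H$ vanishes on $Y$, so the quadratic part of $G$ vanishes on the section of $\overline Y$ at infinity. By (A1), subtracting a combination of the $q_j-t_j$ makes $G$ affine.

Thus $h$ agrees with an affine map on $Y$ near $z_0$. This map is invertible because $Y'$ lies in no hyperplane. It is real because the real points of $Y$ near $z_0$ are Zariski dense in $Y$, and so affinely span $\mathbb R^m$. ∎

### E.3 Local rigidity

**Proposition E.4.** *Let $m\ge2$ and assume (G2)–(G5). Every Nash map $h:B\to\mathbb R^m$ satisfying (6) is affine.*

*Proof.* **Case $m\ge4$.** Here $d\ge1$. The regular fibers of $q$ on $\mathbb C^m$ are nonempty, so $q$ is a submersion outside a proper algebraic subset. Choose an open subset of $B$ with analytic coordinates $T\times T'$, a product of balls, in which $q$ is the projection to $T$.

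For good $t\in T$, Lemma E.3 and analytic continuation show that $h$ equals an invertible affine map $\ell_t$ on $\{t\}\times T'$. Fix a good $t_0$ and $m+1$ points $(t_0,w_i)$ that are affinely independent in $\mathbb R^m$. Interpolating $h$ at the points $(t,w_i)$ extends $\ell_t$ continuously to all $t$ near $t_0$. By continuity, $\ell_t$ is invertible and equals $h$ on $\{t\}\times T'$ for all such $t$.

Let $\mathcal V=\operatorname{span}(1,q_1,\dots,q_r)$, and define $\mathcal V'$ similarly. Both spaces have dimension $r+1$. For good $t$, the polynomial $q'_j\circ\ell_t-t_j$ vanishes on $Y_t$, so (A1) gives $\mathcal V'\circ\ell_t=\mathcal V$. This also extends by continuity. Hence $\ell_{t_0}^{-1}\circ\ell_t$ lies in the closed group of invertible affine maps preserving $\mathcal V$.

We show that this group is discrete. An element of its Lie algebra is a vector field $\xi=\Xi z+w$ with $\xi^T\nabla q_j\in\mathcal V$ for all $j\le r$. Comparing quadratic parts, (G3) gives $\Xi=cI$. Then
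$$\xi^T\nabla q_j-2cq_j=(A_jw+cb_j)^Tz+\text{const}$$
lies in $\mathcal V$. Since the $A_j$ are independent, the only affine functions in $\mathcal V$ are constants. So $w=-c\mu_j$ for every $j\le r$. By (G4), $\mu_1\ne\mu_2$, and therefore $c=0$ and $w=0$.

It follows that $\ell_t$ is constant near $t_0$. Thus $h$ is affine on an open set, and hence on $B$.

**Case $m\in\{2,3\}$.** Here $r=m$. If $v\ne0$ and all $v^TA_jv$ vanish, the $m$ vectors $A_jv$ lie in a hyperplane, contrary to (G2). So $|q(z)|\ge c|z|^2-C$ on $\mathbb C^m$ for some $c>0$. By Bézout's theorem, regular fibers have $2^m$ points, and $[\mathbb C(z):\mathbb C(q)]=2^m$.

The form $\omega$ is now the function $1/\Lambda$, where $\Lambda=\det Dq$. Suppose that two points $x,y$ of a good fiber satisfy $\Lambda(x)=\Lambda(y)$. Applying (G5) to $\gamma=[x]-[y]$ and $\varphi=z_i$ gives $x=y$. So $\Lambda$ takes $2^m$ distinct values on every good fiber, and therefore generates $\mathbb C(z)$ over $\mathbb C(q)$.

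By (6), $q=q'\circ h$ and $\Lambda=\kappa(\det Dq')\circ h$. Hence $z=F(h(z))$ for a rational map $F$, and $q\circ F=q'$ identically. The growth bound on $q$ gives $|F(z')|\le C'(1+|z'|)$ wherever $F$ is defined. By the Riemann extension theorem and Liouville's theorem, $F$ is affine. So is its local inverse $h$. ∎

### E.4 Proof of Theorem 3.4

Suppose that $f_\sharp P=g_\sharp P'$. The map $h=g^{-1}\circ f$ is injective and semialgebraic, and it is defined almost everywhere. It is Nash on an open set $\Omega$ of full measure. For each ball $B\subset\Omega$, injectivity and the change of variables formula give
$$P(B)=P'(h(B))=\int_B(p'\circ h)|\det Dh|.$$
Thus $p=(p'\circ h)|\det Dh|$ on $\Omega$.

By Lemma E.1 and Proposition E.4, $h$ agrees on each ball $B\subset\Omega$ with an invertible affine map $\ell_B$. The identity $p=(p'\circ\ell_B)|\det D\ell_B|$ extends analytically to $\mathbb R^m$. Hence $(\ell_B)_\sharp P=P'$.

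Any two of these maps differ by an affine symmetry of $P$. Let $L$ be the linear part of such a symmetry. By Lemma E.1, the symmetry permutes the components. Comparing the products of the $\det\Sigma_j$ gives $|\det L|=1$. These determinants are distinct, so every component is fixed.

Thus $L\Sigma_jL^T=\Sigma_j$ for all $j$, and $L$ commutes with $\Sigma_1\Sigma_2^{-1}$. It also fixes the cyclic vector $\mu_1-\mu_2$, so $L=I$. Since the symmetry fixes $\mu_1$, it is the identity.

All the maps $\ell_B$ therefore equal a single affine map $\ell$. We conclude that $P'=\ell_\sharp P$ and $f=g\circ\ell$ almost everywhere. ∎
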